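\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\Info}{\mathcal I}
\newcommand{\init}{\mathrm{init}}
\newcommand{\until}{\mathbf U}

\begin{document}

\title{Closed-Loop Planning for Risk Signal Temporal Logic\\
without Maximum Likelihood Observations\\
via Mixed-Integer Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk Signal Temporal Logic (RiSTL) describes tasks for robots that observe their state through noisy sensors. For linear systems with piecewise concave measurement information, RiSTL planning was recently reduced to a mixed-integer convex program (MICP). That reduction assumes, however, that every measurement equals its prediction, so its guarantees need not hold during execution. In this paper, we remove this assumption. For covariance-monotone predicates on first and second moments, with bounded nominal inputs and variances, we give an MICP that designs the trajectory, the filter, and the feedback together, and we compare it with all causal policies. When the sensor noise is evaluated at the mean state, the MICP is sound, complete, and globally optimal for concave predicates. With $m$ occurrences of closed-loop standard-deviation predicates, it is sound and loses at most $\delta$ in robustness margin, using $\frac m2\log_2\frac1\delta+O(m)$ additional binary variables. We prove that this number is worst-case optimal up to $O(m)$. When the noise covariance depends on the true state, is bounded, and is Lipschitz in the measured coordinates, the MICP remains sound. It is then complete up to $\delta$ and an explicit covariance inflation factor that is independent of the horizon.
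\end{abstract}

\section{Introduction}
Signal Temporal Logic (STL) states where a robot must be and when~\cite{maler}. For example, we may ask \textit{a drone to pass a beacon, cross a narrow doorway within the next ten seconds, and keep clear of the walls throughout}. Its robustness semantics turn planning into optimization, which for linear systems and predicates is a mixed-integer convex program (MICP)~\cite{belta}. Risk STL (RiSTL) extends the logic to stochastic systems by applying a risk measure to each predicate~\cite{safaoui}.

If the sensor is better in some places than in others, the route also decides how much the robot learns. Vahs et al.~\cite{vahs} therefore plan for RiSTL in Gaussian belief space, using local optimization. Han et al.~\cite{han} recently obtained a sound, complete, and globally optimal MICP for this problem when the measurement information is piecewise concave. Their theorem concerns a deterministic model with two approximations. The noise covariance is evaluated at a mean instead of the true state, and every measurement is taken to equal its prediction. The latter is the \textit{maximum likelihood observation} (MLO) assumption~\cite{platt}. Under MLO, a robot that knows its position well is also close to its plan. During execution this can fail: in Section~\ref{sec:examples}, a plan that is $90\%$ safe under MLO is less than $8\%$ safe under every policy.

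Existing planners that avoid MLO use sampling~\cite{bry,ho} or local optimization~\cite{berg}. Convex methods are available when the sensor quality is given in advance. They include constrained linear quadratic control~\cite{gattami} and output-feedback covariance steering~\cite{ridderhof,pilipovsky,kumagai,qi}, where the filter is fixed before the controller is optimized. Closest to our convex constraints are the joint designs of sensor precision and controller by Li et al.~\cite{li}, for steady-state covariance bounds, and by Tanaka and Sandberg~\cite{tanaka}, for an information-regularized quadratic cost. There, the precision is a design parameter rather than a function of the state.

Removing the two approximations from~\cite{han} raises two difficulties. First, the spread of the state depends on both the filter and the feedback, and its standard deviation is not convex in the covariance. Second, with state-dependent noise the posterior is not Gaussian, and the Kalman filter need not be optimal. Our approach couples the filter precision to the joint covariance of state and input by one linear matrix inequality (LMI). Every solution of the resulting constraints yields an affine policy that respects its covariance bounds. Conversely, a posterior Cram\'er--Rao argument~\cite{tichavsky} shows that the moments of a general causal policy satisfy the same constraints after a rescaling that does not accumulate over time.

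We make three contributions, for the information models of~\cite{han}, covariance-monotone predicates on first and second moments, and bounded nominal inputs and variances. First, with the noise evaluated at the mean state, we prove soundness, completeness, and global optimality \textit{over all causal policies, without MLO}, for a class of concave predicates that contains those of~\cite{han} (Theorems~\ref{thm:sound} and~\ref{thm:optimal}). Closed-loop risk predicates are handled soundly with an arbitrarily small loss $\delta$ of margin. They are handled exactly for time-invariant dynamics and outputs of uniform relative degree, if feedback effort is free and the variance bounds are dropped (Theorem~\ref{thm:output}). Second, we show that no exact MICP exists in general, and that our number of additional binary variables has the optimal leading term as $\delta\to0$ (Theorem~\ref{thm:lower}). Third, for a bounded noise covariance that is Lipschitz in the measured coordinates, we remove the other approximation too. The MICP is then sound for the \textit{true} system, and complete up to $\delta$ and a covariance factor $\gamma$ that is independent of the horizon and tends to one as the noise and the variance bounds shrink.

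\section{Preliminaries}
\subsection{Closed-Loop Dynamics}
For $t=0,\ldots,T-1$, we study the system
\begin{subequations}\label{eq:system}
\begin{align}
x_{t+1}&=A_tx_t+B_tu_t+\omega_t,\\
y_{t+1}&=H_{t+1}x_{t+1}+\nu_{t+1},
\end{align}
\end{subequations}
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$, and $x_0\sim\mathcal N(\mu_\init,\Lambda_\init^{-1})$. A \textit{causal policy} $\pi$ chooses a square-integrable $u_t$ as a measurable function of the data $Y_t$, which consist of $y_1,\ldots,y_t$ and a random seed independent of $x_0$. We set $u_T=0$.

The noises are drawn in the order $\omega_0,\nu_1,\omega_1,\nu_2,\ldots$. Given the seed and all earlier variables, $\omega_t\sim\mathcal N(0,W_t)$ with $W_t\succ0$, and $\nu_t$ is a centered Gaussian with covariance
\[
\begin{cases}
V_t(x_t)&\text{in the \textit{state-dependent model}},\\
V_t(\E x_t)&\text{in the \textit{nominal model}},
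\end{cases}
\]
where $V_t(\cdot)\succ0$ is continuous. The first model is the system of~\cite{han} before any approximation. Neither model assumes MLO.

The measurement information and the prediction map for a precision $\Lambda\succ0$ are
\begin{align*}
\Info_t(x)&:=H_t^\top V_t(x)^{-1}H_t,\\
R_t(\Lambda)&:=(A_t\Lambda^{-1}A_t^\top+W_t)^{-1}.
\end{align*}
The map $R_t$ is nondecreasing in the semidefinite order. Since $W_t\preceq\lambda W_t$ for $\lambda\ge1$, it also satisfies
\begin{equation}\label{eq:scaling}
R_t(\Lambda/\lambda)\succeq R_t(\Lambda)/\lambda,\qquad\lambda\ge1.
\end{equation}

We describe a policy by its mean state $\mu_t:=\E x_t$, its \textit{nominal input} $v_t:=\E u_t$, and two covariances,
\[
\Sigma_t^\pi:=\Cov\bigl(x_t-\E[x_t\mid Y_t]\bigr),\quad
Z_t^\pi:=\Cov\begin{bmatrix}x_t\\u_t\end{bmatrix}.
\]
The first measures the estimation error. It is positive definite because $x_t$ has a conditional density. The second measures the spread around the plan. We write $X$ and $U$ for the state and input diagonal blocks of such a matrix $Z$.

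As usual for big-$M$ encodings, we restrict the nominal inputs to a compact convex set $\mathcal U$. The set $\mathcal M_t$ of reachable means at time $t$ is then compact and convex. We keep the information model of~\cite{han}.

\begin{assumption}\label{as:pieces}
For $t\ge1$, there are continuous matrix-concave functions $\Info_t^{(0)},\ldots,\Info_t^{(n_p)}$ on $\mathcal M_t$ such that, at each $\mu\in\mathcal M_t$, we have $\Info_t^{(k)}(\mu)\preceq\Info_t(\mu)$ for all $k$, with equality for some $k$.
\end{assumption}

The next assumption is needed only in the state-dependent model.

\begin{assumption}\label{as:lipschitz}
There are scalars $\bar V,\ell\ge0$ such that, for all $t,x,x'$, we have $V_t(x)\preceq\bar VI$ and
\begin{equation}\label{eq:lipschitz}
V_t(x')\preceq\bigl(1+\ell\|H_t(x'-x)\|\bigr)V_t(x).
\end{equation}
\end{assumption}
Here and below, $\|\cdot\|$ is the Euclidean or spectral norm.

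\subsection{Risk Signal Temporal Logic}
As in~\cite{safaoui,han}, the predicates are deterministic functions of the statistics of the system. We evaluate them on a signal $b=(b_0,\ldots,b_T)$ with $b_t=(\mu_t,v_t,\Lambda_t,Z_t)$.

\begin{definition}[Formulas and robustness]
Formulas are built from atomic predicates $p$ by $\land$, $\lor$, $\square_{[t_1,t_2]}$, $\lozenge_{[t_1,t_2]}$, and $\until_{[t_1,t_2]}$. The robustness of a predicate is $\rho^p(b,t)=h^p(b_t)$. The operators $\land$ and $\lor$ take the minimum and maximum of their operands, and $\square$ and $\lozenge$ take the minimum and maximum over $t'\in[t+t_1,t+t_2]$. The robustness of $\varphi_1\until_{[t_1,t_2]}\varphi_2$ is the maximum over these $t'$ of
\[
\min\bigl\{\rho^{\varphi_2}(b,t'),\ \min_{t\le t''<t'}\rho^{\varphi_1}(b,t'')\bigr\}.
\]
We write $\rho^\varphi(b):=\rho^\varphi(b,0)$ and assume that it involves only times up to $T$.
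\end{definition}

Since only minima and maxima occur, robustness is \textit{monotone}: if no predicate value decreases by more than $\delta\ge0$, then neither does $\rho^\varphi$.

\section{Problem Formulation}
We describe the admissible predicates and then state the optimization problem over policies.

\subsection{Atomic Predicates}
\begin{definition}[Admissible predicates]\label{def:predicates}
Every predicate has the form
\begin{equation}\label{eq:predicate}
h^p(\mu,v,\Lambda,Z)=g^p(\mu,v,\Lambda,Z)-\sqrt{\tr(Q^pZ)},
\end{equation}
where $Q^p\succeq0$, and $g^p$ is continuous and jointly concave on $\Lambda\succ0$, $Z\succeq0$, nondecreasing in $\Lambda$, and nonincreasing in $Z$. We call $p$ a \textit{concave predicate} if $Q^p=0$, and a \textit{deviation predicate} otherwise.
\end{definition}

\textit{Belief and nominal predicates.} The three predicates of~\cite{han} are, with $\kappa>0$,
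\begin{equation}\label{eq:belief_risk}
N^\top\mu-D-\kappa\sqrt{N^\top\Lambda^{-1}N},
\end{equation}
$\varepsilon-\tr\Lambda^{-1}$, and $u_{\max}-\|v\|$. All three are concave predicates. For~\eqref{eq:belief_risk}, this is the convexity of $\sqrt{N^\top\Lambda^{-1}N}$ on $\Lambda\succ0$, proved in~\cite[Lemma~2]{han}.

\textit{Closed-loop variance predicates.} The spread bound $\varepsilon-\tr X$ and the mean--variance risk $N^\top[\mu;v]-D-\theta N^\top ZN$, with $\theta\ge0$, are also concave predicates.

\textit{Closed-loop risk predicates.} The counterpart of~\eqref{eq:belief_risk} for the executed trajectory is the deviation predicate
\begin{equation}\label{eq:closed_risk}
N^\top[\mu;v]-D-\kappa\sqrt{N^\top ZN}.
\end{equation}
If it is at least $\eta$, Cantelli's inequality gives
\[
\Pr\bigl[N^\top[x_t;u_t]\ge D+\eta\bigr]\ge\kappa^2/(1+\kappa^2)
\]
for any distribution. This is the distributionally robust Value-at-Risk predicate of~\cite{safaoui}. For a Gaussian distribution, \eqref{eq:closed_risk} is the Value-at-Risk at level $\tau$ when $\kappa$ is the standard normal $(1-\tau)$-quantile.

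\subsection{Policy Optimization}
To state our guarantees, we allow the covariances of a policy to be inflated by a factor $\lambda\ge1$. The corresponding signal is
\[
b_t^{\pi,\lambda}:=\bigl(\mu_t,\ v_t,\ (\lambda\Sigma_t^\pi)^{-1},\ \lambda Z_t^\pi\bigr).
\]

\begin{problem}\label{prob}
Given a formula $\varphi$, weights $\alpha,\alpha'\ge0$, and bounds $\chi_x,\chi_u>0$, find a causal policy $\pi$ and a margin $\eta$ that solve
\begin{subequations}
\begin{align}
\min\ \ &J_\lambda(\pi,\eta):=\sum_{t<T}\bigl(\alpha\|v_t\|^2+\alpha'\lambda\tr U_t^\pi\bigr)-\eta\\
\text{s.t.}\ \ &v_t\in\mathcal U\quad(t<T),\\
&\lambda\tr X_t^\pi\le\chi_x,\quad\lambda\tr U_t^\pi\le\chi_u\quad(t\le T),\label{eq:spread}\\
&\rho^\varphi(b^{\pi,\lambda})\ge\eta\ge0.
\end{align}
\end{subequations}
The planning problem has $\lambda=1$. For $\lambda>1$, we speak of the problem \textit{at level} $\lambda$.
\end{problem}

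For $\alpha'=\alpha$, the planning problem penalizes the expected effort $\sum_t\E\|u_t\|^2$. At level $\lambda$, the coefficient $\kappa$ in~\eqref{eq:belief_risk} and~\eqref{eq:closed_risk} effectively becomes $\kappa\sqrt\lambda$. We call $(v,\eta)$ a \textit{feasible pair} if some policy with nominal inputs $v$ is feasible with margin $\eta$ for $\lambda=1$.

\begin{remark}
In the nominal model, policies that are affine in the measurements give Gaussian states and inputs. For them, \eqref{eq:closed_risk} is exactly a chance constraint. For non-Gaussian distributions, our completeness results refer to the moment predicate~\eqref{eq:closed_risk}, and not to the probability of violation itself.
\end{remark}

\section{Mixed-Integer Convex Reformulation}
\subsection{Convex Reformulation of Closed-Loop Dynamics}
We treat both noise models with two constants. In the nominal model, $\beta=\gamma=1$. In the state-dependent model,
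\begin{equation}\label{eq:constants}
\begin{aligned}
\beta&:=1+\ell\sqrt{\chi_x}\max_t\|H_t\|,\\
\gamma&:=\beta^2\bigl(1+n_y\ell^2\bar V/2\bigr).
\end{aligned}
\end{equation}
If $x$ has mean $\mu$ and $\tr\Cov x\le\chi_x$, then $\E\|H_t(x-\mu)\|\le\|H_t\|\sqrt{\chi_x}$. In the state-dependent model, applying~\eqref{eq:lipschitz} in both directions thus gives
\begin{equation}\label{eq:average}
\E V_t(x)\preceq\beta V_t(\mu),\qquad\E\Info_t(x)\preceq\beta\Info_t(\mu).
\end{equation}

We replace the policy by variables $(\mu_t,v_t,\Lambda_t,Z_t)$, subject to
\begin{subequations}\label{eq:dyn}
\begin{align}
&\mu_0=\mu_\init,\quad\Lambda_0\preceq\Lambda_\init,\quad v_T=0,\quad U_T=0,\label{eq:boundary}\\
&\mu_{t+1}=A_t\mu_t+B_tv_t,\quad v_t\in\mathcal U,\label{eq:mean}\\
&\Lambda_{t+1}\preceq R_t(\Lambda_t)+\beta^{-1}\Info_{t+1}(\mu_{t+1}),\label{eq:precision}\\
&X_{t+1}\succeq[A_t\ B_t]\,Z_t\,[A_t\ B_t]^\top+W_t,\label{eq:covariance}\\
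&\Lambda_t\succ0,\quad Z_t\succeq\diag(\Lambda_t^{-1},0),\label{eq:coupling}\\
&\tr X_t\le\chi_x,\quad\tr U_t\le\chi_u.\label{eq:bounds}
\end{align}
\end{subequations}
Constraints~\eqref{eq:mean}--\eqref{eq:covariance} apply for $t<T$, and the last two for $t\le T$. For $\beta=1$, \eqref{eq:precision} is the relaxation used in~\cite{bostrom,han}. The coupling~\eqref{eq:coupling} expresses that feedback can act only on the part of the state that has been estimated.

\begin{lemma}\label{lem:convex}
Under Assumption~\ref{as:pieces}, the solution set of~\eqref{eq:dyn} is compact and has a mixed-integer convex description whose binary variables select one information piece per time step.
\end{lemma}
\begin{proof}
Let $E=[I;0]$. We claim that~\eqref{eq:coupling} is equivalent to the LMI
\[
\begin{bmatrix}Z_t&E\\E^\top&\Lambda_t\end{bmatrix}\succeq0.
\]
Indeed, this LMI forces $\ker\Lambda_t\subseteq\ker E=\{0\}$, and the claim follows by a Schur complement. By Assumption~\ref{as:pieces}, \eqref{eq:precision} holds if and only if it holds with some piece $\Info^{(k)}_{t+1}$ in place of $\Info_{t+1}$. As in~\cite{bostrom,han}, Woodbury's identity and a Schur complement turn that constraint into
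{\small
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
W_t^{-1}+\beta^{-1}\Info_{t+1}^{(k)}-\Lambda_{t+1}&W_t^{-1}A_t\\
A_t^\top W_t^{-1}&\Lambda_t+A_t^\top W_t^{-1}A_t
\end{bmatrix}\succeq0,
\end{equation}}%
which is convex because the piece is matrix-concave. The remaining constraints are convex, so the solution set is a finite union of closed convex sets.

The means and inputs are bounded, and so is $Z_t\succeq0$ by~\eqref{eq:bounds}. We have $\Lambda_t\succeq X_t^{-1}\succeq I/\chi_x$, while~\eqref{eq:boundary} and~\eqref{eq:lmi} bound $\Lambda_t$ from above. The set is therefore compact, and the choice of $k$ can be encoded with big-$M$ constants.
\end{proof}

\subsection{Encoding of Deviation Predicates}
A deviation predicate requires an upper bound $s$ on $\sigma:=\sqrt{\tr(Q^pZ_t)}$, and the constraint $\sigma^2\le s^2$ is not convex in $(Z_t,s)$. We let the solver choose a tangent of $s^2$ from a quadratically spaced grid. A related logarithmic-size encoding of a square is given in~\cite{beach}.

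By~\eqref{eq:bounds}, $\sigma$ is at most $\bar\sigma:=\max_p\sqrt{\|Q^p\|(\chi_x+\chi_u)}$. For a tolerance $\delta>0$, we set
\[
L:=\max\bigl\{0,\ \bigl\lceil\tfrac12\log_2(2\bar\sigma/\delta)\bigr\rceil\bigr\},\qquad c:=\delta/2,
\]
and impose
\begin{equation}\label{eq:tangent}
\begin{gathered}
\tr(Q^pZ_t)\le cn^2(2s-cn^2),\\
n\in\{1,\ldots,2^L\},\qquad0\le s\le\bar\sigma+\delta.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:tangent}
Constraint~\eqref{eq:tangent} has a mixed-integer linear description with $L$ binary variables and $O(L+1)$ continuous variables and constraints. It implies $s\ge\sigma$. For every $\sigma\in[0,\bar\sigma]$, it has a solution with $s\le\sigma+\delta$.
\end{lemma}
\begin{proof}
We write $n=1+\sum_{i<L}2^iz_i$ with binary $z_i$. The product of a binary variable and a bounded variable is described exactly by four linear inequalities~\cite{glover}. Multiplying a bounded variable by $n$ thus takes $O(L+1)$ variables and constraints. We do this three times, with $w_1=n\cdot n$, $w_2=n(2s-cw_1)$, and $w_3=nw_2$. The right-hand side of the tangent constraint is then $cw_3$.

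Since $\theta(2s-\theta)\le s^2$ for all $\theta$, we have $\sigma\le s$. Conversely, let $a=\sqrt{\sigma/c}\le2^L$, $n=\max\{1,\lceil a\rceil\}$, and $\theta=cn^2$. The tangent constraint holds with equality for $s=(\sigma^2+\theta^2)/(2\theta)$. Since $0\le n-a\le1$, we obtain
\[
s-\sigma=\frac{(\theta-\sigma)^2}{2\theta}=\frac{c(n-a)^2(n+a)^2}{2n^2}\le2c=\delta.\qedhere
\]
\end{proof}

\subsection{Final MICP Formulation}
Let $m$ be the number of pairs $(p,t)$ such that the deviation predicate $p$ is evaluated at time $t$ in $\rho^\varphi$. For each pair, we add a copy of~\eqref{eq:tangent} and replace $h^p(b_t)$ by the concave function $g^p(b_t)-s_{p,t}$. We denote the resulting robustness by $\hat\rho^\varphi(b,s)$. All predicate functions are now concave, and all variables are bounded. The encoding of~\cite{belta}, which uses binary variables to select the enforced predicate constraints, therefore describes $\hat\rho^\varphi\ge\eta\ge0$ exactly. We arrive at the MICP
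\begin{subequations}\label{eq:micp}
\begin{align}
\min\ \ &\sum_{t<T}\bigl(\alpha\|v_t\|^2+\alpha'\tr U_t\bigr)-\eta\\
\text{s.t.}\ \ &\eqref{eq:dyn},\quad\eqref{eq:tangent}\text{ for each of the $m$ pairs},\\
&\hat\rho^\varphi(b,s)\ge\eta\ge0.
\end{align}
\end{subequations}
Besides the binary variables for the formula and the information pieces, which are also present in~\cite{han}, it has $mL$ binary variables. \textit{If $m=0$, we set $\delta=0$.}

We recover a policy from a solution as follows. Let $P_0=\Lambda_\init^{-1}$ and
\begin{equation}\label{eq:filter}
P_{t+1}^{-1}=R_t(P_t^{-1})+\beta^{-1}\Info_{t+1}(\mu_{t+1}).
\end{equation}
Let $\hat x_t$ be the estimate of the Kalman filter designed for the noise covariances $\beta V_t(\mu_t)$. It starts at $\mu_\init$ and has the fixed gains $P_tH_t^\top(\beta V_t(\mu_t))^{-1}$. With $S_t$ the upper right block of $Z_t$ and $\dagger$ the pseudoinverse, we apply
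\begin{equation}\label{eq:policy}
u_t=v_t+K_t(\hat x_t-\mu_t),\quad K_t:=S_t^\top(X_t-P_t)^\dagger.
\end{equation}
This is the usual recovery of a gain from second moments, see, e.g.,~\cite{kumagai}.

\section{Theoretical Analysis}
Throughout this section, Assumption~\ref{as:pieces} holds, the predicates are as in Definition~\ref{def:predicates}, and Assumption~\ref{as:lipschitz} holds if the model is state-dependent.

\subsection{Soundness, Completeness, and Global Optimality}
We first bound what any policy can learn. The following lemma is a form of the posterior Cram\'er--Rao bound~\cite{tichavsky}. We include a proof, since we need it with feedback and with a nonsmooth noise covariance.

\begin{lemma}[Information bound]\label{lem:information}
Let $\pi$ be a causal policy. In the state-dependent model, suppose that $\tr X_t^\pi\le\chi_x$ for all $t$. Define $\Lambda_0^+=\Lambda_\init$ and
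\begin{equation}\label{eq:upper}
\Lambda_{t+1}^+=R_t(\Lambda_t^+)+(\gamma/\beta)\,\Info_{t+1}(\mu_{t+1}).
\end{equation}
Then $Z_t^\pi\succeq\diag(\Sigma_t^\pi,0)$ and $\Sigma_t^\pi\succeq(\Lambda_t^+)^{-1}$ for all $t$.
\end{lemma}
\begin{proof}
The error $x_t-\E[x_t\mid Y_t]$ is uncorrelated with $\E[x_t\mid Y_t]$ and with $u_t$, which gives the first inequality.

For the second, we fix $t$. Let $\psi$ be the joint density of $\xi=(x_0,\ldots,x_t)$ and $(y_1,\ldots,y_t)$ given the seed. It is the product of the Gaussian densities of $x_0$, of the transitions, and of the measurements. The inputs are functions of $Y_t$, so they stay constant when we vary $\xi$. Under Assumption~\ref{as:lipschitz}, each $V_j$ is Lipschitz. In both models, $\psi$ is therefore locally Lipschitz in $\xi$. Almost everywhere, the derivative of $\log\psi$ in a fixed direction $a=(a_0,\ldots,a_t)$ is
\begin{multline*}
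\zeta=-a_0^\top\Lambda_\init(x_0-\mu_\init)\\
-\sum_{j=0}^{t-1}(a_{j+1}-A_ja_j)^\top W_j^{-1}\omega_j+\sum_{j=1}^t\zeta_j,
\end{multline*}
where
\[
\zeta_j=(V_j^{-1/2}H_ja_j)^\top w_j+\tfrac12\bigl(w_j^\top\Delta_jw_j-\tr\Delta_j\bigr).
\]
Here $V_j$ is the conditional covariance of $\nu_j$, and $w_j=V_j^{-1/2}\nu_j$ is standard normal given all earlier variables. Moreover, $\Delta_j=V_j^{-1/2}V_j'V_j^{-1/2}$, where $V_j'$ is the derivative of $V_j$ with respect to $x_j$ along $a_j$.

\textit{(Variance of $\zeta$)} Each term of $\zeta$ has mean zero given the earlier variables, so the terms are uncorrelated. In the nominal model, $\Delta_j=0$ and $\E\zeta_j^2=a_j^\top\Info_j(\mu_j)a_j$. In the state-dependent model, \eqref{eq:lipschitz} along $\pm a_j$ gives $\|\Delta_j\|\le\ell\|H_ja_j\|$. We also have $\|H_ja_j\|^2\le\bar Va_j^\top\Info_j(x_j)a_j$. The conditional variance of $\zeta_j$ is thus
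\[
a_j^\top\Info_j(x_j)a_j+\tfrac12\tr\Delta_j^2\le\frac{\gamma}{\beta^2}\,a_j^\top\Info_j(x_j)a_j.
\]
Using~\eqref{eq:average}, we obtain in both models
\begin{multline}\label{eq:score}
\E\zeta^2\le a_0^\top\Lambda_\init a_0+\sum_{j=0}^{t-1}\|W_j^{-1/2}(a_{j+1}-A_ja_j)\|^2\\
+\frac\gamma\beta\sum_{j=1}^ta_j^\top\Info_j(\mu_j)a_j.
\end{multline}
Completing the square and using Woodbury's identity gives
\[
\min_z\bigl\{z^\top\Lambda z+\|W_j^{-1/2}(z'-A_jz)\|^2\bigr\}=z'^\top R_j(\Lambda)z'.
\]
Minimizing successively over $a_0,\ldots,a_{t-1}$ therefore reduces the right-hand side of~\eqref{eq:score} to $a_t^\top\Lambda_t^+a_t$. For a given $a_t$, we fix these minimizers.

\textit{(Integration by parts)} For a vector $e$, let $f=e^\top(x_t-\E[x_t\mid Y_t])$. The derivative of $f\psi$ along $a$ is $(e^\top a_t+f\zeta)\psi$. Since $f$ and $\zeta$ have finite second moments, both $f\psi$ and this derivative are integrable in $\xi$ for almost every $Y_t$. The integral of the derivative then vanishes, so $\E[f\zeta]=-e^\top a_t$. By the Cauchy--Schwarz inequality,
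\[
(e^\top a_t)^2\le(e^\top\Sigma_t^\pi e)(a_t^\top\Lambda_t^+a_t).
\]
Choosing $a_t=(\Lambda_t^+)^{-1}e$ proves the claim.
\end{proof}

We can now pass between policies and solutions of~\eqref{eq:dyn}.

\begin{lemma}[Policies and solutions]\label{lem:correspondence}
(a) Let $\pi$ be a causal policy with nominal inputs in $\mathcal U$ that satisfies~\eqref{eq:spread} at level $\gamma$. Then~\eqref{eq:dyn} has a solution with the same $(\mu,v)$, with $Z_t=\gamma Z_t^\pi$, and with $\Lambda_t\succeq(\gamma\Sigma_t^\pi)^{-1}$.

(b) For every solution of~\eqref{eq:dyn}, the policy $\pi$ in~\eqref{eq:policy} has the same $(\mu,v)$ and satisfies $Z_t^\pi\preceq Z_t$ and $\Sigma_t^\pi\preceq\Lambda_t^{-1}$.
\end{lemma}
\begin{proof}
\textit{(Policy to MICP)} We set $\Lambda_t=\Lambda_t^+/\gamma$ and $Z_t=\gamma Z_t^\pi$. Lemma~\ref{lem:information} gives $\Lambda_t\succeq(\gamma\Sigma_t^\pi)^{-1}$ and~\eqref{eq:coupling}. Dividing~\eqref{eq:upper} by $\gamma$ and using~\eqref{eq:scaling} gives~\eqref{eq:precision}. Since $\omega_t$ is independent of $(x_t,u_t)$, we have
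\[
X_{t+1}^\pi=[A_t\ B_t]\,Z_t^\pi\,[A_t\ B_t]^\top+W_t,
\]
and multiplying by $\gamma\ge1$ gives~\eqref{eq:covariance}. The other constraints are immediate.

\textit{(MICP to policy)} Comparing~\eqref{eq:filter} with~\eqref{eq:precision} and using the monotonicity of $R_t$, we obtain $P_t\preceq\Lambda_t^{-1}$ by induction. With $G_t:=X_t-P_t$, constraint~\eqref{eq:coupling} then implies
\[
\begin{bmatrix}G_t&S_t\\S_t^\top&U_t\end{bmatrix}\succeq0.
\]
The generalized Schur complement gives $G_tG_t^\dagger S_t=S_t$ and $S_t^\top G_t^\dagger S_t\preceq U_t$. For $M_t:=[I;K_t]$, this yields
\begin{equation}\label{eq:gain}
M_t(X_t-P_t)M_t^\top+\diag(P_t,0)\preceq Z_t.
\end{equation}
At $t=T$, the constraint $U_T=0$ forces $S_T=0$, so $u_T=0$ as required.

We first run the policy on an auxiliary system whose measurement noises are independent Gaussians with covariances $\beta V_t(\mu_t)$. We mark its covariances by a tilde. There, $\hat x_t$ is the exact Kalman estimate. The error $x_t-\hat x_t$ thus has covariance $P_t$ and is uncorrelated with $\hat x_t$, which gives
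\[
\tilde Z_t=M_t(\tilde X_t-P_t)M_t^\top+\diag(P_t,0).
\]
We have $\tilde X_0=P_0\preceq X_0$. If $\tilde X_t\preceq X_t$, then~\eqref{eq:gain} gives $\tilde Z_t\preceq Z_t$, and~\eqref{eq:covariance} gives $\tilde X_{t+1}\preceq X_{t+1}$. Hence $\tilde Z_t\preceq Z_t$ for all $t$. In the nominal model, the auxiliary system is the actual one.

Now consider the state-dependent model. In the actual and the auxiliary system, $(x_t-\mu_t,u_t-v_t,x_t-\hat x_t)$ is the same linear function of $x_0-\mu_\init$, $\omega_0,\ldots,\omega_{t-1}$, and $\nu_1,\ldots,\nu_t$. In both systems, these noises are centered and mutually uncorrelated. The means are therefore $\mu_t$ and $v_t$, and the covariances are nondecreasing functions of the matrices $\Cov\nu_j$. Suppose that $\Cov\nu_j\preceq\beta V_j(\mu_j)$ for all $j<t$. Since $x_t$ does not involve $\nu_t$, we get $X_t^\pi\preceq\tilde X_t\preceq X_t$, and so $\tr X_t^\pi\le\chi_x$. By~\eqref{eq:average},
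\[
\Cov\nu_t=\E V_t(x_t)\preceq\beta V_t(\mu_t).
\]
By induction, this holds for all $t$.

In both models, we conclude that $Z_t^\pi\preceq\tilde Z_t\preceq Z_t$ and $\Cov(x_t-\hat x_t)\preceq P_t$. The conditional mean has the smallest error covariance among all estimators, so $\Sigma_t^\pi\preceq P_t\preceq\Lambda_t^{-1}$.
\end{proof}

Our main results follow. Recall that $\gamma=1$ in the nominal model, that $\gamma$ is given by~\eqref{eq:constants} in the state-dependent model, and that $\delta=0$ if all predicates are concave.

\begin{theorem}[Soundness and completeness]\label{thm:sound}
Under the assumptions of this section, the following statements hold.

(a) For every feasible point of the MICP~\eqref{eq:micp}, the policy~\eqref{eq:policy} is feasible for Problem~\ref{prob} with the same $(v,\eta)$ and no larger cost.

(b) If a causal policy $\pi$ is feasible for Problem~\ref{prob} at level $\gamma$ with margin $\eta\ge\delta$, then the MICP has a feasible point with the same nominal inputs, margin $\eta-\delta$, and cost $J_\gamma(\pi,\eta)+\delta$.
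\end{theorem}
\begin{proof}
(a) Each $h^p$ is nondecreasing in $\Lambda$ and nonincreasing in $Z$. Lemmas~\ref{lem:correspondence}(b) and~\ref{lem:tangent}, together with the monotonicity of robustness, give
\[
\rho^\varphi(b^{\pi,1})\ge\rho^\varphi(b)\ge\hat\rho^\varphi(b,s)\ge\eta.
\]
The bounds~\eqref{eq:spread} and the cost comparison follow from $Z_t^\pi\preceq Z_t$.

(b) We take the solution $b$ of Lemma~\ref{lem:correspondence}(a), and choose each $s_{p,t}$ as in the last claim of Lemma~\ref{lem:tangent}. Then
\[
\hat\rho^\varphi(b,s)\ge\rho^\varphi(b)-\delta\ge\rho^\varphi(b^{\pi,\gamma})-\delta\ge\eta-\delta\ge0.
\]
The cost is as stated because $U_t=\gamma U_t^\pi$.
\end{proof}

\begin{theorem}[Global optimality]\label{thm:optimal}
Under the assumptions of this section, the following statements hold.

(a) If the MICP is feasible, it has a minimizer. The policy~\eqref{eq:policy} of a minimizer costs at most $J_\gamma(\pi,\eta)+\delta$ for every $(\pi,\eta)$ that is feasible at level $\gamma$ with $\eta\ge\delta$.

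(b) In the nominal model with concave predicates, the MICP and Problem~\ref{prob} have the same feasible pairs $(v,\eta)$. If they are feasible, they have the same optimal value and optimal nominal inputs, and the policy of a minimizer is optimal among all causal policies.
\end{theorem}
\begin{proof}
The feasible set of the MICP is closed. It is bounded by Lemma~\ref{lem:convex}, by~\eqref{eq:tangent}, and because $0\le\eta\le\hat\rho^\varphi$. Hence a minimizer exists. The remaining claims follow by combining the two parts of Theorem~\ref{thm:sound}, with $\gamma=1$ and $\delta=0$ for (b).
\end{proof}

\begin{remark}
Theorem~\ref{thm:optimal}(b) contains the guarantee of~\cite{han} for inputs in $\mathcal U$. To see this, use only their three predicates, and let $\chi_x$ bound the spread under deterministic inputs. The matrix $\Lambda_t^+$ is then their MLO precision. By Lemma~\ref{lem:information}, no policy has $(\Sigma_t^\pi)^{-1}$ larger than $\Lambda_t^+$, and deterministic inputs attain it. Problem~\ref{prob} thus reduces to their problem.
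\end{remark}

\begin{remark}
The factor $\gamma$ does not involve $T$, $A_t$, or $B_t$. If the noise covariances and $\chi_x$ are multiplied by $\epsilon^2$, then $\ell$ is unchanged, and $\gamma=1+O(\epsilon)$ as $\epsilon\to0$. We do not claim that~\eqref{eq:constants} is the best possible factor.
\end{remark}

\subsection{An Exact Formulation for Output Predicates}
When feedback effort is free, one policy can minimize all relevant variances at once. This is minimum-variance control~\cite{astrom}, and it removes the tolerance $\delta$.

\begin{theorem}[Exactness for output predicates]\label{thm:output}
Consider the nominal model with $A_t=A$ and $B_t=B$, and Problem~\ref{prob} with $\alpha'=0$ and without~\eqref{eq:spread}. Suppose that, for a matrix $C$ and some $d\ge1$, we have $CA^jB=0$ for $0\le j<d-1$, and $CA^{d-1}B$ has full row rank. Suppose also that each predicate is either a concave predicate independent of $Z$, or a closed-loop risk predicate~\eqref{eq:closed_risk} on a linear function of $Cx$. Then there is an MICP with the same feasible pairs, optimal value, and optimal nominal inputs. Its only binary variables encode the formula and the information pieces.
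\end{theorem}
\begin{proof}
Let $X_t^{\mathrm o}$ be the covariance of $x_t$ under deterministic inputs. For $t<d$, the output $Cx_t$ does not depend on the inputs, so its covariance is $CX_t^{\mathrm o}C^\top$. For $t\ge d$,
\begin{multline}\label{eq:output}
Cx_t=CA^dx_{t-d}+CA^{d-1}Bu_{t-d}\\
+\sum_{j<d}CA^j\omega_{t-1-j},
\end{multline}
where the last sum is independent of $(x_{t-d},Y_{t-d})$. We define
\[
\Xi_t(\Lambda):=A^d\Lambda^{-1}(A^d)^\top+\sum_{j<d}A^jW_{t-1-j}(A^j)^\top.
\]

We delete from~\eqref{eq:micp} the variables $Z_t$ and all constraints that involve them. We add $\Gamma_t=(X_t^{\mathrm o})^{-1}$ for $t<d$, and variables $\Gamma_t\preceq\Xi_t(\Lambda_{t-d})^{-1}$ for $t\ge d$. The sum in $\Xi_t$ is positive definite, so this is an LMI of the form~\eqref{eq:lmi}. We replace each predicate~\eqref{eq:closed_risk} by the concave predicate~\eqref{eq:belief_risk} evaluated at $\Gamma_t$. To keep the feasible set compact, we require $\Lambda_t,\Gamma_t\succeq I/\max_j\|X_j^{\mathrm o}\|$.

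\textit{(Policy to MICP)} Given a feasible policy, we take $\Lambda_t=\Lambda_t^+$ and $\Gamma_t=\Xi_t(\Lambda_{t-d}^+)^{-1}$ for $t\ge d$. Both dominate $(X_t^{\mathrm o})^{-1}$, so the lower bounds hold. Lemma~\ref{lem:information} and~\eqref{eq:output} give $\Sigma_t^\pi\succeq\Lambda_t^{-1}$ and $\Cov(Cx_t)\succeq C\Gamma_t^{-1}C^\top$. No predicate value therefore decreases when we pass to the MICP.

\textit{(MICP to policy)} Given a feasible point, we use the Kalman filter~\eqref{eq:filter} and the input
\begin{equation}\label{eq:minvar}
u_t=v_t-(CA^{d-1}B)^\dagger CA^d(\hat x_t-\mu_t).
\end{equation}
As before, $\Sigma_t^\pi\preceq P_t\preceq\Lambda_t^{-1}$. For $t\ge d$, \eqref{eq:output} shows that $C(x_t-\mu_t)$ equals $CA^d(x_{t-d}-\hat x_{t-d})$ plus the noise sum. Hence
\[
\Cov(Cx_t)=C\,\Xi_t(P_{t-d}^{-1})\,C^\top\preceq C\Gamma_t^{-1}C^\top.
\]
No predicate value therefore decreases when we pass to the policy.

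The feasible pairs coincide, and the cost depends only on $(v,\eta)$. This proves the theorem.
\end{proof}

\subsection{Necessity of the Additional Binary Variables}
We finally show that the tolerance cannot be removed in general. Let $\mathcal S$ be the set of feasible pairs of Problem~\ref{prob}. We call a set $\mathcal S'\subseteq\mathcal S$ a \textit{$\delta$-approximation} if it contains $(v,\eta-\delta)$ whenever $(v,\eta)\in\mathcal S$ and $\eta\ge\delta$. In the nominal model, Theorem~\ref{thm:sound} says that~\eqref{eq:micp} describes such a set. More generally, an MICP with $n_z$ integer variables \textit{describes} $\mathcal S'$ if $\mathcal S'$ is the projection of those points of a convex set whose $n_z$ designated coordinates are integers. We put no limit on the number of continuous variables.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $m\ge1$, there is an instance of the nominal model with $n_x=n_u=2$, $T=2m$, information that is affine on the reachable means, and a conjunctive formula with $m$ deviation pairs, such that the following holds. For $0<\delta\le1/20$, every MICP that describes a $\delta$-approximation has
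\[
n_z\ge\frac m2\log_2\frac1\delta-7m.
\]
In particular, no MICP describes $\mathcal S$ exactly.
\end{theorem}
\begin{proof}
Superscripts in parentheses denote entries. We take $\mu_\init=0$, $\Lambda_\init=W_t=I$, $H_t=[1\ 0]$, and $V_t(x)=1/\max\{x^{(2)},1/20\}$. For even $t$, we let $A_t=0$ and $B_t=I$. For odd $t$, we let $A_t=I$ and $B_t=\diag(1,0)$. We set $\mathcal U=[0,3]\times[1/20,1/10]$, $\chi_x=4$, and $\chi_u=1$. Then $\Info_t(\mu)=\mu^{(2)}H_t^\top H_t$ on $\mathcal M_t$ for $t\ge1$. The formula is the conjunction, over $j=0,\ldots,m-1$, of the predicates
\begin{align*}
h^{p_1}&=v^{(1)}-\sqrt{U^{(11)}}&&\text{at time }2j+1,\\
h^{p_2}&=\mu^{(1)}-X^{(11)}&&\text{at time }2j+2.
\end{align*}
We consider only nominal inputs of the form $v_{2j}=(q_j,r_j)$ and $v_{2j+1}=(r_j,r_j)$, and often drop the index $j$. They give $\mu_{2j+2}^{(1)}=q+r$. We define
\[
\varrho:=\sqrt{r/(1+r)},\qquad F(r):=2r\varrho-r^2.
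\]
On $[1/20,1/10]$, we have $r\le\varrho\le1/3$ and
\begin{equation}\label{eq:curvature}
F''(r)=\tfrac32r^{-1/2}(1+r)^{-5/2}-2\ge1.
\end{equation}

\textit{(A necessary condition)} Consider a feasible policy. Since $A_{2j}=0$, we have $\Lambda_{2j+1}^+=\diag(1+r,1)$, and $1/(1+r)=1-\varrho^2$. By Lemma~\ref{lem:information}, the covariance of $(x^{(1)}_{2j+1},u^{(1)}_{2j+1})$ is $\diag(1-\varrho^2,0)$ plus a positive semidefinite matrix. We denote the square roots of the diagonal entries of this matrix by $a_x$ and $a_u$. The process noise gives $X^{(11)}_{2j+1}\ge1$, so $a_x\ge\varrho$, and $p_1$ gives $a_u\le r$. Therefore,
\begin{align*}
X_{2j+2}^{(11)}&\ge2-\varrho^2+(a_x-a_u)^2\\
&\ge2-\varrho^2+(\varrho-r)^2=2-F(r).
\end{align*}
By $p_2$, feasibility requires
\begin{equation}\label{eq:necessary}
q_j+r_j\ge2-F(r_j)\quad\text{for all }j.
\end{equation}

\textit{(Feasible points)} For any $r_j\in[1/20,1/10]$, we set
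\begin{equation}\label{eq:points}
q_j=2-F(r_j)-r_j+2\delta\in[0,3].
\end{equation}
We use deterministic inputs, except for
\[
u_{2j+1}^{(1)}=r-\frac{r-\delta}{\varrho}\bigl(\hat x_{2j+1}^{(1)}-q\bigr).
\]
The Kalman estimate $\hat x_{2j+1}^{(1)}$ has variance $\varrho^2$. Hence $h^{p_1}=\delta$ and
\[
X_{2j+2}^{(11)}=2-\varrho^2+(\varrho-r+\delta)^2\le2-F(r)+\delta,
\]
so $h^{p_2}\ge\delta$. Each state coordinate has variance at most $2$, and $\tr U_t^\pi\le1/100$, so~\eqref{eq:spread} holds. Thus $(v,\delta)\in\mathcal S$, and every $\delta$-approximation $\mathcal S'$ contains $(v,0)$.

\textit{(Counting)} We let each $r_j$ range over a grid in $[1/20,1/10]$ with spacing $5\sqrt\delta$. This gives at least $(100\sqrt\delta)^{-m}$ points $(v,0)\in\mathcal S'$. Any two of them have $|r_j-r_j'|\ge5\sqrt\delta$ for some $j$. By~\eqref{eq:curvature},
\[
\frac{F(r_j)+F(r_j')}2-F\Bigl(\frac{r_j+r_j'}2\Bigr)\ge\frac{25\delta}8>2\delta.
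\]
In view of~\eqref{eq:points}, their midpoint violates~\eqref{eq:necessary}, and so it is not in $\mathcal S'$.

We finish with the midpoint argument of~\cite{lubin}. We lift each point to a feasible point of the MICP. If two lifts had integer coordinates that agree modulo $2$, their midpoint would be feasible, which we have just excluded. Hence $2^{n_z}\ge(100\sqrt\delta)^{-m}$, and the bound follows from $\log_2100<7$. Finally, $\mathcal S$ is itself a $\delta$-approximation for every $\delta>0$, so no finite $n_z$ suffices to describe it.
\end{proof}

On this instance, neither the formula nor the information model needs binary variables, and $\bar\sigma=\sqrt5$. The MICP~\eqref{eq:micp} thus uses at most $\frac m2\log_2\frac1\delta+3m$ binary variables, which matches the lower bound up to $10m$.

\section{Examples}\label{sec:examples}
We illustrate the results on two analytical examples. We do not report numerical experiments.

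\subsection{A Plan That Is Safe Only under MLO}
Consider a scalar system with $A=B=H=W=\Lambda_\init=1$, $\mu_\init=0$, and $V=10^{-4}$. We require $x_1\ge-0.1$ and $x_1\le0.1$, each with risk $5\%$, so that $\kappa\approx1.645$. The posterior standard deviation is below $0.01$. With $v_0=0$, both belief predicates~\eqref{eq:belief_risk} therefore hold with margin above $0.08$. However, $x_1=x_0+u_0+\omega_0$, and $\omega_0$ is independent of $x_0+u_0$. Every policy thus has
\[
\Pr[\,|x_1|\le0.1\,]\le0.2/\sqrt{2\pi}<0.08.
\]
With the closed-loop predicates~\eqref{eq:closed_risk}, constraint~\eqref{eq:covariance} gives $X_1\ge1$, and~\eqref{eq:micp} correctly reports infeasibility.

\subsection{Light-Dark Domains}
The reach-avoid example of~\cite{han} has single-integrator dynamics, $H=I$, and $V(x)=I/l(x)$. The brightness $l$ is the maximum of a constant $l_{\mathrm{dark}}>0$ and strictly concave quadratics. Theorem~\ref{thm:output} applies with $C=I$ and $d=1$. With free feedback, MLO can thus be removed from this example exactly and with no further binary variables: it suffices to evaluate the risk predicates at the \textit{predicted} precision. Under~\eqref{eq:minvar}, the predicted mean of the filter equals $\mu_{t+1}$ for every measurement sequence. For this policy, the nominal model therefore coincides with evaluating $V$ at the predicted mean, as is done in~\cite{han}.

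The function $l$ is globally Lipschitz, say with constant $L_l$. Assumption~\ref{as:lipschitz} then holds with $\ell=L_l/l_{\mathrm{dark}}$ and $\bar V=1/l_{\mathrm{dark}}$, so Theorem~\ref{thm:sound} also applies to the true system. The factor $\gamma$ can be large for sharp lights, but it is close to one when the sensor quality varies slowly. For instance, $n_y=2$, $\ell=0.2$, $\bar V=0.01$, and $\chi_x=0.04$ give $\gamma<1.083$. This enlarges the standard deviations by about $4\%$, for any horizon.

\section{Conclusion}
We removed the maximum likelihood observation assumption from mixed-integer convex RiSTL planning, for piecewise concave information and covariance-monotone moment predicates. With the noise evaluated at the mean state, the planner is exact over all causal policies for concave predicates. Closed-loop risk predicates cost an arbitrarily small loss of margin, which is unavoidable in general and is achieved with a nearly minimal number of binary variables. For bounded Lipschitz noise that depends on the true measured coordinates, the planner is sound, and it is complete up to this loss and a covariance factor that is independent of the horizon.

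\begin{thebibliography}{99}
\bibitem{maler} O. Maler and D. Nickovic, ``Monitoring temporal properties of continuous signals,'' in \emph{FORMATS/FTRTFT}, 2004, pp. 152--166.
\bibitem{belta} C. Belta and S. Sadraddini, ``Formal methods for control synthesis: An optimization perspective,'' \emph{Annu. Rev. Control Robot. Auton. Syst.}, vol. 2, pp. 115--140, 2019.
\bibitem{safaoui} S. Safaoui, L. Lindemann, D. V. Dimarogonas, I. Shames, and T. H. Summers, ``Control design for risk-based signal temporal logic specifications,'' \emph{IEEE Control Syst. Lett.}, vol. 4, no. 4, pp. 1000--1005, 2020.
\bibitem{vahs} M. Vahs, C. Pek, and J. Tumova, ``Risk-aware spatio-temporal logic planning in Gaussian belief spaces,'' in \emph{IEEE ICRA}, 2023, pp. 7879--7885.
\bibitem{han} S. Han, J. Verhagen, K. Liang, and J. Tumova, ``Belief space planning for risk signal temporal logic via mixed-integer convex programming,'' arXiv:2610.16696, 2026.
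\bibitem{platt} R. Platt, R. Tedrake, L. Kaelbling, and T. Lozano-P\'erez, ``Belief space planning assuming maximum likelihood observations,'' in \emph{Robotics: Science and Systems}, 2010.
\bibitem{bry} A. Bry and N. Roy, ``Rapidly-exploring random belief trees for motion planning under uncertainty,'' in \emph{IEEE ICRA}, 2011.
\bibitem{ho} Q. H. Ho, Z. N. Sunberg, and M. Lahijanian, ``Planning with SiMBA: Motion planning under uncertainty for temporal goals using simplified belief guides,'' in \emph{IEEE ICRA}, 2023, pp. 5723--5729.
\bibitem{berg} J. van den Berg, S. Patil, and R. Alterovitz, ``Motion planning under uncertainty using iterative local optimization in belief space,'' \emph{Int. J. Robot. Res.}, vol. 31, no. 11, 2012.
\bibitem{gattami} A. Gattami, ``Generalized linear quadratic control,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 1, 2010.
\bibitem{ridderhof} J. Ridderhof, K. Okamoto, and P. Tsiotras, ``Chance constrained covariance control for linear stochastic systems with output feedback,'' in \emph{IEEE CDC}, 2020.
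\bibitem{pilipovsky} J. Pilipovsky and P. Tsiotras, ``Computationally efficient chance constrained covariance control with output feedback,'' in \emph{IEEE CDC}, 2024.
\bibitem{kumagai} N. Kumagai and K. Oguri, ``On the optimality of Markovian policies for chance-constrained covariance steering,'' arXiv:2608.22589, 2026.
\bibitem{qi} D. C. Qi and K. Oguri, ``On covariance steering with nonlinear measurements,'' arXiv:2611.20337, 2026.
\bibitem{li} F. Li, M. C. de Oliveira, and R. E. Skelton, ``Integrating information architecture and control or estimation design,'' \emph{SICE J. Control Meas. Syst. Integr.}, vol. 1, no. 2, 2008.
\bibitem{tanaka} T. Tanaka and H. Sandberg, ``SDP-based joint sensor and controller design for information-regularized optimal LQG control,'' in \emph{IEEE CDC}, 2015, arXiv:1503.01848.
\bibitem{tichavsky} P. Tichavsk\'y, C. H. Muravchik, and A. Nehorai, ``Posterior Cram\'er--Rao bounds for discrete-time nonlinear filtering,'' \emph{IEEE Trans. Signal Process.}, vol. 46, no. 5, 1998.
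\bibitem{bostrom} P. Bostr\"om-Rost, D. Axehill, and G. Hendeby, ``On global optimization for informative path planning,'' \emph{IEEE Control Syst. Lett.}, vol. 2, no. 4, 2018.
\bibitem{beach} B. Beach, R. Hildebrand, and J. Huchette, ``Compact mixed-integer programming formulations in quadratic optimization,'' arXiv:2011.08823.
\bibitem{glover} F. Glover, ``Improved linear integer programming formulations of nonlinear integer problems,'' \emph{Management Science}, vol. 22, no. 4, 1975.
\bibitem{astrom} K. J. \AA str\"om, \emph{Introduction to Stochastic Control Theory}. Academic Press, 1970.
\bibitem{lubin} M. Lubin, J. P. Vielma, and I. Zadik, ``Mixed-integer convex representability,'' arXiv:1706.05135.
\end{thebibliography}

\end{document}
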